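# The Limits of Markovian Dispatch with Overlapping Service Regions and Unknown Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hyperlattice queueing model of Xing, Zhu, and Xie (2023), a static dispatch policy computed from the call rates attains the smallest possible peak workload. We ask how much of this survives when the policy is fixed before the rates are known. There are $I$ identical exponential servers and Poisson calls. The policy sees only the current queue lengths, and it must handle every demand whose optimal peak workload is at most $\theta<1$.

On every system with pairwise overlaps, state dependence improves the worst-case peak workload by at most a constant factor. When every pair of servers overlaps and $\theta I\to\infty$, every policy is either unstable for some demand or lets some workload tend to one. We also determine how much queue information stability requires. Reading each queue up to level $L$ suffices on any overlap structure if $I\theta^{L+1}<1$. When every pair overlaps, it does not suffice once $I\theta^{L+1}$ exceeds a constant depending on $\theta$. In particular, busy/idle information guarantees a fraction $\Theta(I^{-1/2})$ of capacity in the worst case. The lower bounds assume no symmetry or locality of the policy. They rest on a dimension-free inequality, derived from global hypercontractivity, that limits what a dispatcher can record in its own queues.

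## 1. Introduction

Police and ambulance services let the territories of their units overlap so that work can move to where capacity is free. Xing, Zhu, and Xie (2023) model such a system as a Markov chain on the vector of queue lengths, which they call the *hyperlattice*. It extends the busy/idle hypercube of Larson (1974). They show that the smallest attainable peak workload is a ratio $\theta^*$ of trapped demand to capacity. They also show that a static policy attains it, so the state of the queues is not needed to balance workloads.

That static policy is computed from the call rates. Yet one reason to build overlap is that demand may concentrate in places nobody predicted. Their Markovian policies may depend on all queue lengths in an arbitrary way, and queue lengths carry information about demand. It is therefore natural to hope that one such policy can approach $\theta^*$ for all demands at once.

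We show that this hope fails, and we measure the failure. Throughout, the servers are identical and the policy must cope with every demand satisfying $\theta^*\le\theta$. Our contributions are as follows.

1. *Worst-case workloads.* For pairwise overlaps forming a graph of density $d$, the best static policy has worst-case peak workload exactly $\min\{1,\theta(1+d)\}$. No Markovian policy improves on this by more than an absolute constant factor (Theorem 1).
2. *Saturation under every policy.* Let every pair of servers overlap and fix $\theta$. Under any policy that is always stable, some demand gives some server a median queue length of at least $\log I/\log(1/\theta)-O_\theta(1)$. Join-the-Shortest-Queue (JSQ) matches this up to an additive constant (Theorem 2, Corollary 1).
3. *The information needed for stability.* On the same system, policies that read queues up to level $L$ can guarantee stability up to load $\Theta(I^{-1/(L+1)})$ and no further. This load is achievable on every overlap structure (Proposition 2, Theorem 3).
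4. *Sparse overlap.* Suppose one unit overlaps each of $q$ otherwise separate beats. No state information is needed for $\theta\le1/2$. For fixed $\theta>1/2$, queues must be read up to level $(1+o(1))\log q/\log(1/\theta)$ (Theorem 4).

The main difficulty is that a Markovian policy can use the queues as memory. After detecting an overloaded server, it might record that server's name by withholding calls from a suitable set of other servers. We prove that withholding calls at total rate $R$ can record only $O_\theta(1+R)$ bits, in the sense of Proposition 1, however many queues are available.

Section 2 reviews related work. Section 3 gives the model and the results, and Section 4 discusses their scope. All proofs are in the E-Companion.

## 2. Related works

With compatibility constraints, JSQ uses no call rates and is stable under the natural capacity conditions (Foss and Chernova 1998, Cruise et al. 2020). Join-the-Idle-Queue (Lu et al. 2011) uses only busy/idle information. Weng et al. (2020) prove asymptotic optimality of policies of both kinds when the system is well connected. We instead take the worst case over all demands of a given load, and we interpolate between these two levels of information.

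The closest negative result is due to Goldsztajn et al. (2024). They show that JSQ saturates a server that is compatible with many dispatchers of small degree. Our star-shaped demands have this form. Goldsztajn and Ferragut (2025) give further occupancy lower bounds, also for JSQ. Theorem 2 shows that, when demand is unknown, no Markovian policy avoids saturation.

Gamarnik et al. (2020, 2022) prove delay and stability lower bounds for whole classes of dispatchers with limited memory and messaging. Their systems are fully compatible, and their policies satisfy symmetry conditions. Our dispatcher observes every server at every arrival and may be asymmetric. Xu and Zhong (2020) study the fraction of the capacity region that survives when a scheduler sees its queues through a noisy channel. We use the same kind of performance measure.

Our main tool, Lemma 2, is a version of the hypercontractive inequality for *global* functions of Keevash et al. (2024), in the form developed by Keller et al. (2023). We include a short proof and claim no novelty for it. The energy estimate in Lemma 1 follows the variational argument of Donsker and Varadhan (1975). To our knowledge, the new steps are the observation that stationary laws of controlled queues are global, and the resulting lower bounds.

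## 3. Proposed framework

### 3.1. Problem setup and key assumptions

The servers form a set $\mathcal I$ of size $I$. Each has its own queue and exponential service times of rate one. An overlapping region is a set $e\in\mathcal E$ of at least two servers. Calls arrive as independent Poisson streams, at rate $\lambda_i\ge0$ in the primary region of server $i$ and at rate $\lambda_e\ge0$ in region $e$.

The state $n\in\mathbb Z_+^{\mathcal I}$ counts the calls at each server. A *Markovian policy* $\eta$ sends a call from region $e$ to server $i\in e$ with probability $\eta_{e,n}(i)$. Server $i$ thus receives calls at rate
$$b_i(n)=\lambda_i+\sum_{e\ni i}\lambda_e\,\eta_{e,n}(i).$$

The system is *stable* if the chain has a stationary distribution. This distribution is unique, since the empty state is accessible from every state. We write $N$ for the stationary state and $\rho_i=\mathbb P\{N_i>0\}$ for the workload of server $i$. Logarithms are natural.

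We use two results of Xing et al. (2023). Their Lemma 2 states that a stable system satisfies
$$\rho_i=\mathbb E\,b_i(N).\tag{1}$$
For the second, let $D(S)=\sum_{i\in S}\lambda_i+\sum_{e\subseteq S}\lambda_e$. Call $x\ge0$ a *flow* if $\sum_{i\in e}x_{ei}=\lambda_e$ for every $e$. Their Theorem 2 states that
$$\theta^*(\lambda):=\min_{\text{flows }x}\ \max_i\Big(\lambda_i+\sum_{e\ni i}x_{ei}\Big)=\max_{S\ne\varnothing}\frac{D(S)}{|S|}.\tag{2}$$

For $\theta\in(0,1)$, let $\Lambda_\theta=\{\lambda:\theta^*(\lambda)\le\theta\}$. Our key assumption is that the policy may depend on $(\mathcal I,\mathcal E)$ and on $\theta$, but not on $\lambda$.

**Definition 1.** A policy $\eta$ is *$\theta$-robust* if it is stable for every $\lambda\in\Lambda_\theta$. Its *worst-case peak workload* is
$$W(\eta,\theta)=\sup_{\lambda\in\Lambda_\theta}\max_i\rho_i,$$
with $W(\eta,\theta)=1$ if $\eta$ is not $\theta$-robust. A policy has *depth* $L$ if $\eta_{e,n}$ depends on $n$ only through $(\min\{n_i,L\})_{i\in\mathcal I}$.

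Depth 0 gives the static policies. Depth 1 gives all policies based on Larson's busy/idle vector. Depth restricts only what the dispatcher sees, and the queues themselves are never truncated.

If every $e$ has two members, we speak of an *overlap graph*. Its *density* is
$$d=\max_{S\neq\varnothing}\frac{|\{e\in\mathcal E:e\subseteq S\}|}{|S|}.$$

### 3.2. A bound on signalling through the queues

Let $\nu_1(k)=(1-\theta)\theta^k$ be the stationary law of an $M/M/1$ queue with load $\theta$. We write $\nu$ for the product of copies of $\nu_1$ over the coordinates in question. Set
$$\kappa_\theta=\frac{24\log\big(2+2(1-\theta)^{-1/2}\big)}{(1-\sqrt\theta)^2},$$
which is increasing in $\theta$.

**Proposition 1 (Signalling bound).** *Consider a stable system and a set $J$ of servers with $b_j(n)\le\theta$ for all $j\in J$ and all $n$. Let $\pi$ be the law of $(N_j)_{j\in J}$, and let $R=\sum_{j\in J}(\theta-\rho_j)$. Then*
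$$\|\pi-\nu\|_{\rm TV}\le\frac{\sqrt R}{1-\sqrt\theta},\tag{3}$$
*and every nonempty $G\subseteq\mathbb Z_+^J$ satisfies*
$$\pi(G)\,\log\frac1{\nu(G)}\le5+\kappa_\theta R.\tag{4}$$

Here $R$ is the total rate at which calls are withheld from $J$. By (4), turning an event of very small $\nu$-probability $\delta$ into a likely one requires $R$ of order $\log(1/\delta)$, regardless of $|J|$. This order is correct: keeping $\ell$ servers empty costs $R=\ell\theta$ and enforces an event of probability $(1-\theta)^\ell$.

### 3.3. Worst-case workloads

On an overlap graph, define the *star demand* $\lambda^c$ centered at server $c$ as follows. It has rate $\theta$ on each edge containing $c$, on the primary region of $c$, and on the primary region of every other server not adjacent to $c$. All remaining rates are zero.

Routing each edge away from $c$ gives every server workload exactly $\theta$. Hence $\lambda^c\in\Lambda_\theta$, and the optimally routed system has law $\nu$ whatever $c$ is. The optimal routing therefore leaves no trace of $c$ in the state.

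**Theorem 1.** *Consider any overlap graph, and let $s=\theta(1+d)$.*

1. *The minimum of $W(\eta,\theta)$ over static policies is $\min\{1,s\}$.*
2. *Every Markovian policy satisfies $W(\eta,\theta)\ge\min\{s/2,\,1/64\}$ and $W(\eta,\theta)\ge s(1-4\sqrt s)$.*

So static policies remain sufficient under unknown demand, up to a constant factor that tends to one as $s\to0$. The attainable value, however, rises from $\theta$ to the order of $\min\{1,\theta(1+d)\}$. On the complete graph we can say much more when $s$ is large.

**Theorem 2 (Saturation).** *Let the overlap graph be complete, and let $\eta$ be any $\theta$-robust Markovian policy. Let $k\ge0$ be an integer with $z:=(1-\theta)I\theta^{k+1}>1$. Then there is a server $c$ such that, under $\lambda^c$,*
$$\mathbb P\{N_c\le k\}\le\frac{13+2\kappa_\theta}{\log z}.$$

Apply the theorem with $k=0$ and load $\min\{\theta,1/2\}$. It shows that $\inf_\eta W(\eta,\theta)\to1$ on complete graphs whenever $\theta I\to\infty$. For example, let $\theta=(\log I)/I$. A dispatcher who knows the rates keeps every server almost always idle. Every robust policy leaves some server almost always busy under some demand.

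### 3.4. Stability with limited queue information

For $0\le L\le\infty$, let $\mathrm{JSQ}_L$ send each call to an eligible server minimizing $\min\{n_i,L\}$, with ties broken uniformly. This policy has depth $L$, and $\mathrm{JSQ}_\infty$ is JSQ.

**Proposition 2.** *On any overlap structure, $\mathrm{JSQ}_L$ is $\theta$-robust if $I\theta^{L+1}<1$. In that case, for every $\lambda\in\Lambda_\theta$ and every finite $k\le L$,*
$$\sum_{i\in\mathcal I}\mathbb P\{N_i>k\}\le I\theta^{k+1}.$$

The same quantity $I\theta^{L+1}$ governs the converse.

**Theorem 3.** *If the overlap graph is complete and some policy of finite depth $L$ is $\theta$-robust, then*
$$I\theta^{L+1}\le\frac{\exp(13+2\kappa_\theta)}{1-\theta}.$$

**Corollary 1.** *On the complete overlap graph, the following hold.*

1. *The supremum of the loads $\theta$ for which some depth-$L$ policy is $\theta$-robust lies between $I^{-1/(L+1)}$ and $CI^{-1/(L+1)}$, where $C$ is an absolute constant.*
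2. *For fixed $\theta$, the least depth of a $\theta$-robust policy is $\log I/\log(1/\theta)+O_\theta(1)$.*
3. *For fixed $\theta$, the minimum over $\theta$-robust policies of $\sup_{\lambda\in\Lambda_\theta}\max_i\operatorname{median}(N_i)$ is $\log I/\log(1/\theta)+O_\theta(1)$. JSQ attains it to this accuracy.*

The corollary quantifies the gain from replacing the hypercube by the hyperlattice. With known rates, no state information is needed for stability. With unknown rates, busy/idle information guarantees only a fraction $\Theta(I^{-1/2})$ of capacity on this system, while full queue lengths guarantee all of it.

### 3.5. Sparse overlap structures

The need for large depth is not special to complete graphs.

**Theorem 4.** *Suppose an overlap graph admits a $\theta$-robust policy of finite depth $L$.*

1. *Its density satisfies $d\,\theta^{L+1}\le C(\theta)(L+1)$.*
2. *If it contains the complete bipartite graph $K_{m,q}$ and $\theta>1/(m+1)$, then $q\,\theta^{L}\le C(\theta,m)(L+1)^m$.*

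*The constants depend only on the arguments shown.*

By part 1 and Theorem 1, policies of bounded depth guarantee a fixed positive load on a family of graphs if and only if static policies do.

**Example 1 (Umbrella units).** Let each of $m$ umbrella units share a separate region with each of $q$ beats, so that the overlap graph is $K_{m,q}$. Fix $m$ and $\theta$, and let $q\to\infty$.

The density is $mq/(m+q)<m$. By Theorem 1, a static policy is $\theta$-robust when $\theta\le1/(m+1)$. When $\theta>1/(m+1)$, Proposition 2 and Theorem 4 show that the least sufficient depth is
$$\frac{\log q}{\log(1/\theta)}+O_{\theta,m}(\log\log q).$$
For $m=1$ the graph is a tree, and the required depth jumps from zero to logarithmic at load $1/2$.

## 4. Discussions

The optimal peak workload of the hyperlattice model requires knowledge of demand. In the worst case the current state cannot replace that knowledge, and shortest-queue routing already uses the state nearly as well as possible in the senses of Corollary 1. A dispatcher that estimates rates from a long call history lies outside the Markovian class and is not subject to these bounds.

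The constants in Theorems 2–4 are large and grow as $\theta\to1$. These theorems describe how the requirements scale with system size, and they give no useful numbers for a zone of a dozen units. They also need servers with many overlaps. We leave open whether a depth independent of $I$ suffices at every fixed $\theta<1$ on graphs of bounded degree. We also do not know whether the constant in Theorem 3 can be made independent of $\theta$.

---

# E-Companion

## EC1. Notation table

In Sections EC2.1 and EC2.2, functions are defined on $\mathbb Z_+^J$. Norms, inner products and the symbol $E$ refer to $\nu$.

| Notation | Description |
|---|---|
| $y_S$ | Coordinates of $y$ in $S\subseteq J$ |
| $y^{j+}$ | The vector $y$ with coordinate $j$ increased by one |
| $E_j$, $\Delta_j$ | Averaging over coordinate $j$, and $\Delta_j=\mathrm{Id}-E_j$ |
| $E_S$, $\Delta_S$ | Products of these operators over $j\in S$ |
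| $T_t$ | $\prod_j(E_j+t\Delta_j)$, a positivity-preserving $L^2$ contraction for $t\in[0,1]$ |
| $\operatorname{Inf}(h)$ | $\sum_j\lVert\Delta_jh\rVert_2^2$, the sum of the expected one-coordinate variances |

We use the orthogonal (Efron–Stein) decomposition $h=\sum_{U\subseteq J}h_U$, where $h_U=\Delta_UE_{J\setminus U}h$. It gives
$$T_th=\sum_Ut^{|U|}h_U,\qquad \Delta_Sh=\sum_{U\supseteq S}h_U,\qquad \operatorname{Inf}(h)=\sum_U|U|\,\|h_U\|_2^2\ge\operatorname{Var}(h).$$

## EC2. Technical proofs

### EC2.1. Two lemmas

**Lemma 1.** *In the setting of Proposition 1, let $g=\sqrt{\pi/\nu}$. Then*
$$E[g^2\mid y_S]\le(1-\theta)^{-|S|}\quad\text{for all }S\subseteq J\text{ and all }y_S,\tag{EC1}$$
$$\operatorname{Inf}(g)\le A:=\frac{R}{(1-\sqrt\theta)^2}.\tag{EC2}$$

*Proof.* *Step 1: domination.* Realize the stationary chain as follows. Each $j\in J$ receives proposals from an independent Poisson process of rate $\theta$, and accepts a proposal in state $n$ with probability $b_j(n)/\theta$.

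Let $Y_j$ be a queue with the same initial value and service clock that accepts every proposal. Then $N_j(t)\le Y_j(t)$ for all $j\in J$ and all $t$, and the law of $Y(t)$ converges to $\nu$. Hence
$$\mathbb P\{N_S=y_S\}\le\mathbb P\{N_S\ge y_S\}\le\prod_{j\in S}\theta^{y_j}=(1-\theta)^{-|S|}\nu(y_S).$$
This is (EC1).

*Step 2: energy.* Let $Q_0(y,y')$, for $y'\ne y$, be the transition rates of $|J|$ independent $M/M/1$ queues with load $\theta$. They are bounded and reversible with respect to $\nu$.

For $M>1$, put $F=\min\{\max\{g,1/M\},M\}$. The function $n\mapsto\log F(n_J)$ is bounded, so its stationary mean drift is zero. For $u>0$ and $0\le b\le\theta$,
$$b\log u\le b(u-1)\le\theta(u-1)+(\theta-b).$$
Apply this to the upward transitions, and apply $\log u\le u-1$ to the downward ones. With (1), we obtain
$$0\le R+\sum_{y:\,g(y)>0}\ \sum_{y'\ne y}\pi(y)Q_0(y,y')\Big(\frac{F(y')}{F(y)}-1\Big).$$

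We have $F(y')/F(y)\le\max\{1,g(y')/g(y)\}$. Also, $\sum\nu(y)Q_0(y,y')g(y)g(y')$ is finite by Cauchy–Schwarz and reversibility. We may therefore let $M\to\infty$ by dominated convergence. Using reversibility again,
$$R\ge-\sum_y\sum_{y'\neq y}\nu(y)Q_0(y,y')g(y)\big(g(y')-g(y)\big)=\theta\sum_{j\in J}E\big[(g(y^{j+})-g(y))^2\big].\tag{EC3}$$

*Step 3: Poincaré inequality.* Let $u\in L^2(\nu_1)$ satisfy $u(0)=0$, and write $\nabla u(k)=u(k+1)-u(k)$. Since $\nu_1(k+1)=\theta\nu_1(k)$,
$$\|u\|_2=\sqrt\theta\,\|u(\cdot+1)\|_2\le\sqrt\theta\,\|u\|_2+\sqrt\theta\,\|\nabla u\|_2.$$
Thus $\operatorname{Var}(u)\le\theta\|\nabla u\|_2^2/(1-\sqrt\theta)^2$. Neither side changes when a constant is added, so this holds for all $u\in L^2(\nu_1)$. Applying it in each coordinate and using (EC3) gives (EC2). ∎

The energy bound alone cannot give (4). A single geometric law with parameter close to one has bounded energy, yet it concentrates on a set of arbitrarily small $\nu_1$-probability. Condition (EC1) rules this out through the next lemma.

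**Lemma 2 (after Keevash et al. 2024 and Keller et al. 2023).** *Let $r\ge1$ and $t=1/(2+2r)$. If $h\ge0$ satisfies $E[h^2\mid y_S]\le r^{2|S|}$ for all $S\subseteq J$ and all $y_S$, then $\|T_th\|_4^4\le\|h\|_2^2$.*

*Proof.* By monotone convergence, we may assume that $h$ is bounded.

*Step 1: one coordinate.* Let $a$ be a vector in a real Hilbert space, and let $Z$ be a bounded random vector in that space with mean zero. Square the identity $\|a+Z/2\|^2=\|a\|^2+\langle a,Z\rangle+\|Z\|^2/4$ and take expectations. This gives
$$E\|a+Z/2\|^4\le\|a\|^4+\tfrac32\|a\|^2E\|Z\|^2+\tfrac12\|a\|E\|Z\|^3+\tfrac1{16}E\|Z\|^4.$$
Since $\frac12\|a\|\|Z\|^3\le\frac12\|a\|^2\|Z\|^2+\frac18\|Z\|^4$, it follows that
$$E\|a+Z/2\|^4\le\big(\|a\|^2+E\|Z\|^2\big)^2+E\|Z\|^4.\tag{EC4}$$

*Step 2: all coordinates.* For bounded $v$, define $v^{[S]}(y_S)=E[(\Delta_Sv)^2\mid y_S]$. We claim that
$$\|T_{1/2}v\|_4^4\le\sum_{S\subseteq J}E\big[(v^{[S]})^2\big].\tag{EC5}$$
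We use induction on $|J|$. The case $J=\varnothing$ is an equality.

Fix $j\in J$ and let $J'=J\setminus\{j\}$. For each value of $y_j$, apply the induction hypothesis in the coordinates $J'$ to $(E_j+\frac12\Delta_j)v$. Averaging over $y_j$ gives
$$\|T_{1/2}v\|_4^4\le\sum_{S\subseteq J'}E_{y_S}E_{y_j}\big\|E_j\Delta_Sv+\tfrac12\Delta_{S\cup\{j\}}v\big\|^4,$$
where the inner norm is the $L^2$ norm in the coordinates $J'\setminus S$.

For fixed $y_S$, apply (EC4) with $a=E_j\Delta_Sv$ and $Z=\Delta_{S\cup\{j\}}v$. Here $\|a\|^2+E_{y_j}\|Z\|^2=v^{[S]}$ and $\|Z\|^2=v^{[S\cup\{j\}]}$. This proves (EC5).

*Step 3: using the hypothesis.* Let $\sigma=1/(1+r)\le1/2$ and $v=T_\sigma h$, so that $T_{1/2}v=T_th$. The function $\Delta_Sv$ is obtained from $\sigma^{|S|}\Delta_Sh$ by an $L^2$ contraction in the coordinates outside $S$. Moreover,
$$\Delta_Sh=\sum_{U\subseteq S}(-1)^{|S\setminus U|}E_{S\setminus U}h.$$
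By Jensen's inequality, $E[(E_{S\setminus U}h)^2\mid y_S]\le E[h^2\mid y_U]\le r^{2|U|}$. The triangle inequality now gives
$$\sqrt{v^{[S]}}\le\sigma^{|S|}(1+r)^{|S|}=1.$$
So the right side of (EC5) is at most
$$\sum_SE\,v^{[S]}=\sum_S\|\Delta_Sv\|_2^2=\sum_U(2\sigma^2)^{|U|}\|h_U\|_2^2\le\|h\|_2^2.\qquad∎$$

### EC2.2. Proof of Proposition 1

Let $g$ and $A$ be as in Lemma 1. Since $Eg^2=1$, Cauchy–Schwarz gives
$$\|\pi-\nu\|_{\rm TV}=\tfrac12E|g^2-1|\le\tfrac12\|g-1\|_2\|g+1\|_2=\sqrt{\operatorname{Var}(g)}\le\sqrt A.$$
This proves (3).

For (4), let $\delta=\nu(G)$, and assume $\delta<1$ since otherwise there is nothing to prove. Put
$$M=\delta^{-1/3},\qquad h=(g-M)_+,\qquad\alpha=\|h\|_2^2.$$
Since $0\le h\le g$, Lemma 2 applies to $h$ with $r=(1-\theta)^{-1/2}$ and $t=1/(2+2r)$. A 1-Lipschitz map does not increase variances, so $\operatorname{Inf}(h)\le A$. Markov's inequality gives $\nu\{h>0\}\le M^{-2}$.

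Suppose $\alpha\ge1/M$. Jensen's inequality with weights $\|h_U\|_2^2/\alpha$ gives
$$\langle h,T_th\rangle=\sum_Ut^{|U|}\|h_U\|_2^2\ge\alpha\,t^{A/\alpha}.$$
Hölder's inequality and Lemma 2 give
$$\langle h,T_th\rangle\le\|h\|_2\,\nu\{h>0\}^{1/4}\,\|T_th\|_4\le\alpha^{3/4}M^{-1/2}.$$
Together these yield $t^{A/\alpha}\le(\alpha M^2)^{-1/4}\le M^{-1/4}$. Hence, whether or not $\alpha\ge1/M$,
$$\alpha\le\frac1M+\frac{4A\log(1/t)}{\log M}.$$

Finally, $g^2\le2M^2+2h^2$, so
$$\pi(G)\le2M^2\delta+2\alpha\le4\delta^{1/3}+\frac{\kappa_\theta R}{\log(1/\delta)}.$$
Since $4\delta^{1/3}\log(1/\delta)\le12\exp(-1)<5$, inequality (4) follows. ∎

### EC2.3. Proof of Theorem 1

On an overlap graph, write $w_i(n)=\sum_{e\ni i}\eta_{e,n}(i)$. Under $\lambda^c$ we have $b_c=\theta(1+w_c)$, and $b_j\le\theta$ for $j\ne c$. The total demand is $I\theta$. If the system is stable, Proposition 1 therefore applies with $J=\mathcal I\setminus\{c\}$ and
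$$R=\rho_c-\theta=\theta\,\mathbb E_c\,w_c(N)\le1.\tag{EC6}$$
Here $\mathbb E_c$ and $\mathbb P_c$ refer to the stationary law under $\lambda^c$.

*Part 1.* Let $\eta$ be static, so that each queue is $M/M/1$. For $\lambda\in\Lambda_\theta$, take a flow $x$ attaining (2). Then
$$b_i=\lambda_i+\sum_{e=\{i,j\}}\eta_e(i)(x_{ei}+x_{ej})\le\theta+\theta w_i,$$
with equality for $\lambda=\lambda^i$. Thus $W(\eta,\theta)=\min\{1,\theta(1+\max_iw_i)\}$. Applying (2) with unit rates on the edges and no primary demand shows that $\min_\eta\max_iw_i=d$.

*Part 2.* Write $W=W(\eta,\theta)$. We prove
$$W\ge s(1-4\sqrt W).\tag{EC7}$$
This is trivial if $W\ge1/16$, so assume $W<1/16$. Then every $\lambda^c$ is stable, and $\theta\le\rho_c\le W$.

Setting coordinate $c$ to zero changes the law of $N$ by at most $\rho_c$ in total variation, and changes $\nu$ by at most $\theta$. By (3) and (EC6), the law of $N$ under $\lambda^c$ is therefore within
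$$\tfrac43\sqrt W+2W\le2\sqrt W$$
of $\nu$. For an edge $e=\{c,c'\}$ we have $\eta_{e,n}(c)+\eta_{e,n}(c')=1$. Comparing both expectations with $\nu$ gives
$$\mathbb E_c\,\eta_{e,N}(c)+\mathbb E_{c'}\,\eta_{e,N}(c')\ge1-4\sqrt W.$$

Let $V$ be a nonempty set of servers spanning $d|V|$ edges. Summing (EC6) over $c\in V$ gives
$$|V|\,W\ge\theta|V|+\theta d|V|(1-4\sqrt W),$$
which implies (EC7).

If $W\le1/64$, then (EC7) gives $W\ge s/2$. If $W\le s$, it gives $W\ge s(1-4\sqrt s)$, and this last bound is trivial when $W>s$. ∎

### EC2.4. Proofs of Theorems 2 and 3

Let $z=(1-\theta)I\theta^{k+1}$, with $k=L$ in the case of Theorem 3. Both theorems are trivial when $z<9$. Assume $z\ge9$, put $\tau=\sqrt z/3\ge1$, and define
$$A_c=\{n:\theta w_c(n)\le\tau\}.$$
By (EC6) and Markov's inequality, $\mathbb P_c\{N\notin A_c\}\le1/\tau$.

*Each state lies in few of the sets $A_c$.* Suppose $n\in A_c$ for $\ell\ge1$ servers $c$. Every edge between two of them contributes one to the sum of their values $w_c(n)$. Hence $\binom\ell2\le\ell\tau/\theta$, so $\ell\le1+2\tau/\theta\le3\tau/\theta$. It follows that $\sum_c\nu(A_c)\le3\tau/\theta$. Fix a server $c$ with $\nu(A_c)\le3\tau/(I\theta)$.

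*Removing the center.* Write states as $(y,n_c)$, and let
$$G=\{y:(y,i)\in A_c\text{ for some }i\le k\}.$$
Each level $i\le k$ has $\nu_1(i)\ge(1-\theta)\theta^k$. Therefore
$$\nu(G)\le\frac{\nu(A_c)}{(1-\theta)\theta^k}\le\frac{3\tau}z=z^{-1/2}.$$
By (4) and (EC6), $\pi(G)\le(10+2\kappa_\theta)/\log z$. Since $1/\tau\le3/\log z$,
$$\pi(G)+\mathbb P_c\{N\notin A_c\}\le\frac{13+2\kappa_\theta}{\log z}.\tag{EC8}$$

If $N_c\le k$ and $N\in A_c$, then $N_J\in G$. So the left side of (EC8) is at least $\mathbb P_c\{N_c\le k\}$, which proves Theorem 2.

If $\eta$ has depth $L=k$, then $(y,i)\in A_c$ implies $(y,\min\{i,L\})\in A_c$. In this case $N\in A_c$ alone implies $N_J\in G$, so the left side of (EC8) is at least one. Thus $\log z\le13+2\kappa_\theta$, which proves Theorem 3. ∎

### EC2.5. Proof of Proposition 2

Fix $\lambda\in\Lambda_\theta$, and let $S_\ell=\{i:n_i\ge\ell\}$. For finite $\ell\le L$, a call joins a server in $S_\ell$ only if all its eligible servers lie in $S_\ell$. Such calls arrive at rate $D(S_\ell)\le\theta|S_\ell|$. Hence the drift of $\sum_i(n_i-\ell)_+$ is at most $\theta|S_\ell|-|S_{\ell+1}|$.

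For finite $k\le L$, define
$$V_k(n)=\sum_{\ell=0}^k\theta^{k-\ell}\sum_i(n_i-\ell)_+.$$
The drift bounds telescope. With $Q$ the generator of the chain,
$$QV_k(n)\le I\theta^{k+1}-|S_{k+1}|.\tag{EC9}$$

Choose a finite $k\le L$ with $I\theta^{k+1}<1$. Outside the finite set $\{0,\dots,k\}^{\mathcal I}$, the drift is at most $I\theta^{k+1}-1<0$. Foster's criterion gives stability.

For any finite $k\le L$, start from the empty state and integrate (EC9) over time. Since $V_k\ge0$ and $V_k(0)=0$, the time average of $\mathbb E|S_{k+1}|$ is at most $I\theta^{k+1}$. Letting the horizon tend to infinity gives the stationary bound. ∎

### EC2.6. Proof of Corollary 1

The lower bound in part 1 is Proposition 2. For the upper bound, a $\theta$-robust policy is also $(\theta/2)$-robust. Theorem 3 then gives $I(\theta/2)^{L+1}\le B:=2\exp(13+2\kappa_{1/2})$, so $\theta\le2BI^{-1/(L+1)}$.

Part 2 follows by taking logarithms in Proposition 2 and Theorem 3.

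For the upper bound in part 3, apply Proposition 2 to JSQ with the least $k$ satisfying $I\theta^{k+1}<1/2$. For the lower bound, apply Theorem 2 with the largest $k$ satisfying $\log z\ge3(13+2\kappa_\theta)$. It gives $\mathbb P\{N_c\le k\}\le1/3$. Both values of $k$ are $\log I/\log(1/\theta)+O_\theta(1)$. If the second does not exist, then $\log I=O_\theta(1)$ and the lower bound is trivial. ∎

### EC2.7. Proof of Theorem 4

*Part 1.* Assume $d>0$, and choose a subgraph $H$ with vertex set $V$ and $d|V|$ edges. In this part, $w_i(n)$ is the sum of $\eta_{e,n}(i)$ over the edges of $H$ containing $i$.

For an edge $f=\{c,c'\}$ of $H$, define a demand as follows. Each edge of $H$ with exactly one endpoint in $f$ has rate $\theta/2$. Each server $j\notin f$ has primary rate $\theta$ minus the total rate of its edges to $f$. All other rates are zero. Routing away from $f$ shows that this demand lies in $\Lambda_\theta$.

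Proposition 1 applies with $J=\mathcal I\setminus f$ and
$$R=\rho_c+\rho_{c'}=\tfrac\theta2\,\mathbb E[w_c(N)+w_{c'}(N)-1]\le2.$$
The quantity in brackets is nonnegative. By Markov's inequality, the set
$$A_f=\{n:w_c(n)\le9/\theta,\ w_{c'}(n)\le9/\theta\}$$
has stationary probability at least $1/2$. Let $G_f$ be its projection onto the coordinates $J$. By (4),
$$\nu(G_f)\ge\exp(-10-4\kappa_\theta).\tag{EC10}$$

Let $\varphi(k)=\mathbb 1\{k\le L\}/\nu_1(k)$. Its mean under $\nu_1$ is $L+1$, and its maximum is $\varphi_{\max}=1/((1-\theta)\theta^L)$. The policy has depth $L$, so every $y\in G_f$ extends to a state in $A_f$ with $n_c,n_{c'}\le L$. Therefore
$$\nu(G_f)\le E_\nu\big[\mathbb 1_{A_f}\,\varphi(n_c)\varphi(n_{c'})\big].$$

Multiply the integrand by $1=\eta_{f,n}(c)+\eta_{f,n}(c')$. In each of the two resulting terms, bound the factor $\varphi$ of the other endpoint by $\varphi_{\max}$. Summing over the edges $f$ of $H$ gives
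$$\sum_f\nu(G_f)\le\varphi_{\max}\sum_{i\in V}E_\nu\big[\varphi(n_i)\,w_i\,\mathbb 1\{w_i\le9/\theta\}\big]\le\frac{9(L+1)|V|}{(1-\theta)\theta^{L+1}}.$$
There are $d|V|$ edges, so comparison with (EC10) proves part 1.

*Part 2.* Call the $m$ servers on one side of $K_{m,q}$ *umbrellas*, and the $q$ servers on the other side *beats*. For a beat $j$, define
$$p_j(n)=\frac1m\sum_{\text{umbrellas }u}\eta_{\{j,u\},n}(u).$$

For each beat $c$, define a demand with the following nonzero rates:

- rate $\theta$ on the primary region of $c$ and on each edge from $c$ to an umbrella;
- rate $\theta/m$ on each edge from another beat to an umbrella;
- rate $\theta$ on the primary region of each server outside $K_{m,q}$.

Routing the edges of $c$ to the umbrellas, and the other edges to their beats, gives every server load $\theta$. So this demand lies in $\Lambda_\theta$.

Let $J$ consist of all servers other than $c$ and the umbrellas. Proposition 1 applies with
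$$R=\theta\,\mathbb E\sum_{j\ne c}p_j(N)\le m,$$
because the withheld calls are served by the $m$ umbrellas. Also $1\ge\rho_c=\theta+m\theta(1-\mathbb Ep_c(N))$, so
$$\mathbb E\,p_c(N)\ge2a,\qquad\text{where }a=\frac{(m+1)\theta-1}{2m\theta}>0.$$

Put $\tau=2(1+m/\theta)/a$ and
$$A_c=\Big\{n:p_c(n)\ge a,\ \sum_{\text{beats }j}p_j(n)\le\tau\Big\}.$$
Since $p_c\le1$, we have $\mathbb P\{p_c(N)\ge a\}\ge a$. Markov's inequality gives $\mathbb P\{\sum_jp_j(N)>\tau\}\le a/2$. So $A_c$ has stationary probability at least $a/2$. By (4), its projection $G_c$ onto the coordinates $J$ satisfies
$$\nu(G_c)\ge\exp\big(-2(5+m\kappa_\theta)/a\big).\tag{EC11}$$

Each state belongs to at most $\tau/a$ of the sets $A_c$. Fix a vector $v$ of umbrella queue lengths, and let $A_c^v$ be the corresponding section of $A_c$. Then $\sum_c\nu(A_c^v)\le\tau/a$.

The policy has depth $L$, so every $y\in G_c$ extends to a state in $A_c$ with $n_c\le L$ and $v\in\{0,\dots,L\}^m$. Hence
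$$\sum_c\nu(G_c)\le\frac1{(1-\theta)\theta^L}\sum_{v\in\{0,\dots,L\}^m}\sum_c\nu(A_c^v)\le\frac{(L+1)^m\,\tau}{a(1-\theta)\theta^L}.$$
There are $q$ beats, and $a$ and $\tau$ depend only on $\theta$ and $m$. Comparison with (EC11) proves part 2. ∎
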